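# The Minimax Rate of Adaptive Control for Weakly Regular Finite Markov Chains with Unknown Time-Varying Mean Losses

Claude

*Autonomous unpublished manuscript*

**Abstract—** We consider a finite controlled Markov chain with known transition probabilities. Its losses are bounded, their means are unknown and may change arbitrarily in time (independently of the control), and only the incurred loss is observed. For a fixed weakly regular chain and growing horizon $T$, we study the minimax excess of the average loss over that of the best stationary regime. If the chain has two disjoint recurrent classes, this excess has the exact order $(T\ln^2T)^{-1/3}$; otherwise its order is smaller. We also find the constant for every such chain, up to an absolute factor times $(1+\ln K)^{1/3}$, where $K$ is the number of states. It is the cube root of the value of an electrical network design problem on simultaneously optimal regimes. The upper bound is attained by a mirror descent strategy. As a special case, the adversarial bandit with switching costs and a fixed number of arms has minimax regret $\Theta((T/\ln T)^{2/3})$, which improves both the known upper bound and the known lower bound.

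## I. INTRODUCTION

In many control problems the dynamics are well understood and the costs are not. A sender in a data network knows how its buffer reacts to the transmission rate, but its losses depend on other traffic, which is hidden and need not be stationary. A controlled Markov chain with known transitions and unknown mean losses is the basic model of this situation.

Nazin and Miller [1] treated weakly regular chains by mirror descent over the vertices of the polytope of stationary regimes. For $K$ states, $N$ actions and losses bounded by $\sigma$, they state the asymptotic bound $O(1)\sigma(N\ln KN)^{1/3}T^{-1/3}$ on the excess average loss, and they stress its weak dependence on $K$. This raises three questions. Is $T^{-1/3}$ the right rate? What is the best constant for a given chain? How does that constant depend on the size of the chain?

For losses that are i.i.d. in time, as in [1], the faster rate $\sqrt{\ln T/T}$ is available [2]. The questions become substantial when stationarity is dropped, as in [3], and we study them in that setting.

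Earlier results are stated for the regret, which is $T$ times the excess.

- If all stationary strategies mix uniformly and give every state a probability bounded away from zero, the regret is of order $\sqrt T$ up to logarithms [4].
- Bounds of order $T^{2/3}$ are known for deterministic chains [5]. For communicating chains with diameter $D$ and a state in which one can stay, the bound $\tilde O(N^{1/3}(KDT)^{2/3})$ is known [6].
- The lower bounds come from the bandit with switching costs. Even for two arms, its minimax regret has been known only to lie between $T^{2/3}/\ln T$ [7] and $T^{2/3}$ [8].
- For bandits with metric movement costs, the dependence on the metric is known up to logarithmic factors [9].

Our main result is that neither end of that range is the truth. For every fixed weakly regular chain, the minimax excess is asymptotically between constant multiples of
$$\sigma\Big(\frac{\Psi}{T\ln^2T}\Big)^{1/3}\quad\text{and}\quad\sigma\Big(\frac{\Psi\,(1+\ln K)}{T\ln^2T}\Big)^{1/3},$$
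where $\Psi$ is the price of comparing simultaneously optimal regimes, defined in Section II-D. Apart from $\Psi$, the number of actions does not enter, and the number of states enters only through a logarithm.

Several tools are borrowed. The lower bound uses the multiscale random walk of [7]. Catching up with a simulated trajectory follows [10], and the two-level Gibbs distribution is that of [11]. Effective resistance is a classical criterion for designing comparisons [12], and paying for estimation errors with negative regret appears in [13]. The new elements are the quantity $\Psi$, the harmonic filter that gains the logarithm, and the conversion of an arbitrary strategy into a comparison plan.

Section II states the problem, Section III gives the results and Section IV defines the strategy. The proofs are in the Appendix.

## II. STATEMENT OF PROBLEM

### A. Preliminary assumptions

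The states are $1,\dots,K$ and the actions are $1,\dots,N$, with $K,N\ge2$. Action $\ell$ moves state $i$ to state $j$ with known probability $\pi^\ell_{ij}$. The initial state is arbitrary and fixed. At time $t=1,\dots,T$ the controller sees the state $z_t$ and chooses an action $\ell_t$. It then observes only the loss $\xi_t(e_t)$ of the pair $e_t=(z_t,\ell_t)$.

**A1.** The array $(\xi_t(e))_{t,e}$ is drawn before the start, independently of the transitions and of the controller's randomization. Its law is unknown and otherwise arbitrary.

**A2.** $0\le\xi_t(e)\le\sigma$ for a known constant $\sigma$.

### B. Control strategies

A strategy chooses actions, possibly at random, from the observed past and the horizon $T$. For a matrix $x=(x^{i\ell})$, let $|x|$ be the sum of its entries and put
$$\partial x(j)=\sum_\ell x^{j\ell}-\sum_{i,\ell}x^{i\ell}\pi^\ell_{ij}.$$
If $x$ is the matrix of expected counts of the pairs used between two stopping times, then $\partial x$ is the law of the first state minus the law of the last one. The stationary regimes form the polytope
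$$C=\{c\ge0:\ \partial c=0,\ |c|=1\},\qquad\text{and we put}\quad A(a)=\min_{c\in C}\langle a,c\rangle .$$
With $\Phi_T=\frac1T\sum_t\xi_t(e_t)$ and $\bar a=\frac1T\sum_t\mathbb E\xi_t$, the minimax excess is
$$\mathcal E_T=\inf_{\text{strategies}}\ \sup_{\text{A1, A2}}\ \big(\mathbb E\Phi_T-A(\bar a)\big).$$
For i.i.d. losses, $A(\bar a)$ is the benchmark of [1]. Since $A$ is concave, deterministic arrays are the worst case.

Let $c_1,\dots,c_n$ be the vertices of $C$. They are exactly the stationary laws of deterministic stationary rules on their recurrent classes [14]. We write "rule $v$" and $Z_v$ for the rule and the class of $c_v$, and call the sets $Z_v$ the *recurrent classes* of the chain. Any $x\ge0$ with $\partial x=0$ and support inside that of $c_v$ is a multiple of $c_v$.

Let $m$ be the largest number of pairwise disjoint recurrent classes. Let $k$ be the least size of a set of states that meets all of them, so $m\le k\le K$. Fix such a set, and choose in it an *anchor* $s_v\in Z_v$ for every $v$.

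### C. Weak regularity assumption

**A3.** Under uniformly random actions, the chain is irreducible and aperiodic.

A chain that satisfies the irreducibility part is called communicating. Its diameter $D$ is the largest, over ordered pairs of states, of the least expected passage time.

*Remark 1:* Aperiodicity is necessary for $\mathcal E_T\to0$. In a periodic chain, one can put all the loss at time $t$ on the cyclic subclass occupied at that time.

### D. The price of comparison

Let $V$ be a nonempty set of vertices. A *plan* on $V$ consists of numbers $G_{uv}\ge0$ and matrices $g_u\ge0$, for $u,v\in V$, such that
$$G_u:=\sum_vG_{uv}=\sum_vG_{vu},\qquad \partial g_u=\sum_vG_{uv}(\delta_{s_u}-\delta_{s_v}).\tag{1}$$
Here $G_{uv}$ is the mean number of trips from regime $u$ to regime $v$, and $g_u$ counts the pairs used by trips that leave $u$. The destination of a trip may be random. The *load* of the plan is $x=\sum_ug_u$. Plans can be added and multiplied by positive numbers.

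Put
$$Q(\phi,\psi)=\sum_{u,v}G_{uv}(\phi_v-\phi_u)(\psi_v-\psi_u),\qquad Q(\phi)=Q(\phi,\phi).$$
The plan is *admissible* if
$$Q(\phi)\ge(\max\phi-\min\phi)^2\quad\text{for all }\phi\in\mathbb R^V.\tag{2}$$
Equivalently, all effective resistances in the network with conductances $G_{uv}+G_{vu}$ are at most one.

The *cost* of a load under a loss matrix $a$ is $\Delta_a(x)=\langle a,x\rangle-A(a)|x|$. Define
$$\Psi=\sup_{a,V}\ \inf_{\text{admissible plans on }V}\Delta_a(x).\tag{3}$$
The supremum is over $a\in[0,1]^{K\times N}$ and over nonempty sets $V$ of vertices that minimize $\langle a,\cdot\rangle$ on $C$.

## III. MAIN RESULTS

**Theorem 1:** Let A1–A3 hold and let the chain be fixed. Then
$$\frac{\sigma}{140}\,\Psi^{1/3}\le\liminf_{T\to\infty}\,(T\ln^2T)^{1/3}\mathcal E_T\le\limsup_{T\to\infty}\,(T\ln^2T)^{1/3}\mathcal E_T\le33\,\sigma\,\big(\Psi\,(1+\ln k)\big)^{1/3}.$$

**Proposition 1:** For a communicating chain, $\Psi=0$ if $m=1$, and $m/2\le\Psi\le2(m-1)D$ if $m\ge2$.

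Thus $\mathcal E_T$ has the exact order $(T\ln^2T)^{-1/3}$ if and only if there are two disjoint recurrent classes.

*Remark 2:* Both ends of Proposition 1 occur.

- Let action $j$ move every state to $j$ with probability $1/D$, and otherwise leave it in place. Then $m=K$, and the proof of the proposition gives $\Psi\ge mD/2$.
- Let a state consist of one of two modes and a context that is redrawn uniformly at each step. Let each action determine the next mode. Then $m=k=2$ and $D=K/2$. Apart from whole cycles of the two rules, a round trip between the modes only replaces two ordinary pairs by two switching pairs. Half a round trip suffices in (2), so $\Psi=1$. Here the constant is absolute, however large $K$, $N$ and $D$ are.

The works [5], [6] use *policy regret*. This is the expected total loss minus that of the best deterministic stationary rule started from the same state.

**Corollary 1:** Under A1–A2, every fixed communicating chain with two disjoint recurrent classes, periodic or not, has minimax policy regret $\Theta((T/\ln T)^{2/3})$.

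**Corollary 2:** Let $R_T$ be the minimax regret of the bandit with $K\ge2$ arms, obliviously chosen losses in $[0,1]$ and unit switching cost. For fixed $K$, all limit points of $R_T/(T/\ln T)^{2/3}$ lie between $K^{1/3}/140$ and $84\,(K(1+\ln K))^{1/3}$.

*Remark 3:* Like the bound of [1], these results are asymptotic. The horizon from which they apply depends on the chain and may be very large. Our strategy also enumerates the vertices, so we make no claim of computational efficiency.

## IV. DEFINITION OF THE RANDOMIZED STRATEGY

A loss component common to all regimes does not affect the choice between them, but it acts as noise in every comparison. We compare two regimes by subtracting the losses before a trip from those after it, with weights inversely proportional to the distance in time. This filter preserves a true difference and reduces the root mean square of any common component by a factor of order $\ln T$.

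The filter does not remove slow fluctuations of the differences themselves. These are turned into profit in rare epochs where the controller follows the currently best regime.

Take $\sigma=1$, fix $\bar\Psi>\Psi$, and let $T$ be large. With $\Lambda=\ln T$, put
$$R_*=11\Big(\frac{(1+\ln k)\bar\Psi T^2}{\Lambda^2}\Big)^{1/3},\quad \eta=\frac{1+\ln k}{R_*},\quad\lambda=\frac{R_*}{\bar\Psi T},\quad\varrho=1+\ln n,$$
$$L=\lceil\Lambda^3/\lambda\rceil,\quad t_0=\lceil\Lambda^2\rceil,\quad\theta=\Lambda^{-6},\quad f=\Lambda^{18}\lambda,\quad b=K!\,\lceil T^{1/24}\rceil,\quad B=\lceil T^{1/4}\rceil.$$
Note that $\lambda=T^{-1/3+o(1)}$.

**Proposition 2:** For every $V$ with at least two vertices there are an admissible plan and real numbers $y_v$, $v\in V$, with $\sum_vy_v=|x|$ and
$$\Big\langle a,\ x-\sum_{v\in V}y_vc_v\Big\rangle\le\bar\Psi\quad\text{for all }a\in[0,1]^{K\times N}.\tag{4}$$
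Moreover, all $g_u$ can be taken strictly positive, with $G_{uv}\ge\varrho$ whenever $s_u=s_v$.

Fix such a plan for each $V$.

**Templates.** A template is a simulated trajectory of the controlled chain. To *join* it, apply uniformly random actions until the real and simulated states coincide. From then on, apply the template's actions and use the real transitions as its transitions. Whenever the template is not being followed, it is continued by simulation.

**The tour.** Let $p$ be a probability vector on the vertices. Put $V=\{v:p_v\ge\theta\}$ and $q_v=p_v/p(V)$, and fix $v_0\in V$. If $V=\{v_0\}$, the tour is a stationary trajectory of rule $v_0$. Otherwise it alternates stays and trips.

- A *stay* at $u$ starts at $s_u$ and follows rule $u$ for $\lfloor\omega\rfloor$ steps, with $\omega$ uniform on $[r_u,2r_u]$. The instant then reached is the *departure* $\tau$. Rule $u$ continues until the state is $s_u$. The number $r_u$ is chosen, by continuity, so that the whole stay has mean length $(q_u-\lambda y_u)/(\lambda G_u)$.
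- A *trip* from $u$ starts at $s_u$. In state $i$ it either applies action $\ell$ or stops with a label $v$ such that $s_v=i$. The probabilities are proportional to $g_u^{i\ell}$ and $G_{uv}$, respectively. The stopping instant is the *arrival* $\tau'$, and a stay at $v$ begins.

We use the stationary version of this process, indexed by all integers.

**The filter.** Let $X_t$ be the average loss of the tour over $[t,t+b)$, with unrecorded losses counted as zero. Put $H=\sum_{j\le B}1/j$ and $w_j=1/(jH)$. Each trip yields
$$Y=\sum_{j=1}^Bw_j\,(X_{\tau'+jb}-X_{\tau-jb}).$$
By (2) there is $\psi^v$ with $Q(\phi,\psi^v)=\phi_v-\phi_{v_0}$ for all $\phi$. Define
$$\hat S_v=\frac1\lambda\sum_{\text{trips }u\to u'}(\psi^v_{u'}-\psi^v_u)\,Y,\qquad \hat S_{v_0}=0.\tag{5}$$

**The mirror map.** With the outer sum taken over anchors, put
$$U(\zeta)=-\frac1\eta\ln\sum_s\Big(\sum_{v:\,s_v=s}e^{-\varrho\eta\zeta_v}\Big)^{1/\varrho}.$$

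The strategy works in epochs of length $L$. The last epoch is padded with zero losses.

1) Set $\zeta=0\in\mathbb R^n$.

2) In each epoch compute $p=\nabla U(\zeta)$. With probability $1-f$ the epoch is *ordinary*:

 a) Draw $v$ from $p$. The main template is the tour if $v\in V$, and a stationary trajectory of rule $v$ otherwise. Join it.

 b) Independently draw a uniform vertex $v^\circ$ and a uniform instant $t^\circ$ of the epoch. If $t^\circ>t_0$, begin at time $t^\circ-t_0$ to join a stationary trajectory of rule $v^\circ$. Set $P_{v^\circ}$ equal to $nL$ times the loss at $t^\circ$, and rejoin the main template. Every $P_v$ not set in this way is zero.

 c) Record the losses at the instants of the epoch outside $I=[1,t_0]\cup[t^\circ-t_0,t^\circ+t_0]$.

 d) For $v\notin V$ put $\Xi_v=P_v-P_{v_0}$. For $v\in V$ put $\Xi_v=\hat S_v/p(V)$ if the tour was drawn, and $\Xi_v=0$ otherwise. Replace $\zeta$ by $\zeta+\Xi$.

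3) With probability $f$ the epoch is *short-sighted*, and $\Xi=0$:

 a) Cover the epoch by consecutive blocks of length $b$ with a uniformly random offset. Cut the part of each block inside the epoch into at most $\lceil\sqrt b\rceil$ pieces of length at most $\lceil\sqrt b\rceil$.

 b) In each block run Exp3 [15] afresh, one round per piece, on the arms $(v,s)$ with $s\in Z_v$. To play $(v,s)$, join a new template of rule $v$ that starts from $s$ at the beginning of the block. The feedback is the loss of the piece after its first $t_0$ instants.

## V. CONCLUSIONS

For weakly regular chains with time-varying losses and two disjoint recurrent classes, the optimal rate is $(T\ln^2T)^{-1/3}$. The constant is governed by the cost of travel needed to compare simultaneously optimal regimes. The size of the chain has no other influence on it, except possibly through a factor $(1+\ln k)^{1/3}$. We have not determined when this factor is necessary, nor whether the limit in Theorem 1 exists.

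## APPENDIX

We take $\sigma=1$. The letter $\kappa$ denotes finite constants that may change from line to line. They may depend on the chain and on other fixed data, but not on $T$. These constants and all $o(\cdot)$ terms are uniform in the loss array and in $p$. We use two known facts:

- $|\sum_{j\le B}j^{-1}\sin jz|\le2$ for all $B$ and all real $z$ [16].
- With $n'$ arms and $t$ rounds of oblivious losses in $[0,1]$, Exp3 has expected regret at most $3\sqrt{tn'\ln n'}$ [15].

### A. Proofs of Propositions 1 and 2

For $s,s'\in Z_v$, let $\gamma_v(s,s')$ be the expected counts of rule $v$ run from $s$ until it reaches $s'$. Then $\gamma_v(s,s')+\gamma_v(s',s)$ is a multiple of $c_v$.

If $s\in Z_u\cap Z_v$, define the *free plan* of $u,v$ by $G_{uv}=G_{vu}=1$ and
$$g_u=\gamma_u(s_u,s)+\gamma_v(s,s_v),\qquad g_v=\gamma_v(s_v,s)+\gamma_u(s,s_u).$$
Its cost is zero whenever $c_u$ and $c_v$ are optimal.

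*Proposition 1.* In $V$ choose a maximal family with disjoint classes. Join one member to each of the others by one fastest round trip. The cost is at most $2(m-1)D$, and the resistances within the family are at most one. Every other vertex of $V$ has a class that meets a member's class. Adding large multiples of free plans, and multiplying by a factor arbitrarily close to one, therefore gives an admissible plan. This proves the upper bound, including the case $m=1$.

For the lower bound, let $V$ consist of $m\ge2$ vertices with disjoint classes. Let $a$ be zero on their supports and one elsewhere. Applying (2) to the indicator of $u$ gives $\sum_{v\ne u}G_{uv}\ge1/2$. By (1), this sum is the net flow of $g_u$ out of $Z_u$. Only pairs with $a=1$ can leave $Z_u$, so $\langle a,g_u\rangle\ge1/2$ for every $u$. ∎

*Proposition 2.* Consider the vectors $x-\sum_vy_vc_v$, where $x$ is an admissible load and $\sum_v y_v=|x|$. They form a nonempty convex set. The cube of matrices $a$ is compact, so by the minimax theorem it suffices to bound the infimum of the left side of (4) for each fixed $a$.

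- If $\langle a,c_v\rangle$ is not constant on $V$, varying $y$ gives $-\infty$.
- If it is constant and exceeds $A(a)$, adding multiples of an optimal vertex to some $g_u$ gives $-\infty$.
- Otherwise the infimum is at most $\Psi$ by (3).

Hence (4) can be satisfied strictly. Add to each $g_u$ a small multiple of a strictly positive element of $C$, and adjust one $y_v$. Finally, add $\varrho$ to every $G_{uv}$ with $s_u=s_v$. This preserves (1) and (2). ∎

### B. Properties of the tour

**Lemma 1:** Let $|V|\ge2$. At every instant, the pair of the tour has law
$$\sum_{v\in V}q_vc_v+\lambda\Big(x-\sum_{v\in V}y_vc_v\Big).$$
Every instant is the departure of a trip $u\to u'$ with probability $\lambda G_{uu'}$, and the same holds for arrivals.

*Proof.* Since $g_u>0$, a trip stops from every state in finite mean time. The linear system for its expected numbers of visits thus has a unique solution. By (1), that solution is
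$$\frac1{G_u}\Big(\sum_\ell g_u^{i\ell}+\sum_{v:\,s_v=i}G_{uv}\Big).$$
So a trip from $u$ has expected counts $g_u/G_u$ and ends with label $v$ with probability $G_{uv}/G_u$.

By (1) and (2), the chain of labels is irreducible with invariant measure $(G_u)$. A stay begins and ends at $s_u$, so its expected counts are proportional to $c_u$. The mean lengths of a stay plus a trip, weighted by $G_u$, add up to $1/\lambda$. The ergodic theorem and stationarity give both claims. ∎

Now let $\xi_t$, $t\in\mathbb Z$, be a deterministic array that vanishes outside one epoch. For $s\in Z_v$, let $\mu_t^{v,s}$ be the expected average loss over $[t,t+b)$ of rule $v$ started from $s$ at time $t$. Put
$$\mu_t=\min_{v,s}\mu_t^{v,s},\qquad S_v=\sum_t\langle\xi_t,c_v\rangle,\qquad S_*=\sum_t\mu_t,\qquad\Gamma=\sum_vp_vS_v-S_*.$$
Averaging $\sum_t\mu_t^{v,s}$ over the stationary law of $s$ gives $S_v$. Hence $S_*\le S_v\le L$ and $\Gamma\ge0$. That law is positive on $Z_v$, so for $v\in V$
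$$\sum_t\max_{s\in Z_v}(\mu_t^{v,s}-\mu_t)\le\kappa(S_v-S_*)\le\kappa\Gamma/\theta.\tag{6}$$

Under rule $v$, the laws started from two states of one cyclic subclass merge geometrically. Their expected losses over any interval therefore differ by at most $\kappa$. All successors of a state lie in one subclass, which has two consequences.

First, the Doob martingale of a block sum has increments at most $\kappa$. So, given its first state, a block average has variance at most $\kappa/b$.

Second, $|\mu_t^{v,s}-\mu_{t+1}^{v,s'}|\le\kappa/b$ for every possible transition $s\to s'$. Each state of $Z_v$ has a successor and a predecessor, so
$$|\mu_{t+1}-\mu_t|\le\kappa/b.\tag{7}$$

**Lemma 2:** Let (5) be computed from this array, and put $\Upsilon=512L/(\lambda\Lambda^2)$. For $v,v'\in V$,
$$|\hat S_v|\le\kappa\Lambda^9/\lambda,\qquad\mathbb E\hat S_v=S_v-S_{v_0}+o(1),$$
$$\mathbb E(\hat S_v-\hat S_{v'})^2\le\Upsilon\,Q(\psi^v-\psi^{v'})+\kappa\Lambda^{15}\Gamma/\lambda+o(\Upsilon).\tag{8}$$
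Here $Q(\psi^v-\psi^{v'})$ is at most $1$, and at most $1/(2\varrho)$ if $s_v=s_{v'}$.

*Proof.* Assume $|V|\ge2$ and put $\psi=\psi^v-\psi^{v'}$. Then $Q(\psi)=\psi_v-\psi_{v'}$. By (2), $Q(\psi)^2\le Q(\psi)$. If $s_v=s_{v'}$, then $2\varrho Q(\psi)^2\le Q(\psi)$. This gives the bounds on $Q(\psi)$. By (2) again, all differences of $\psi$ are at most one in absolute value.

Every $r_u$ is at least $r:=\theta/(\kappa\lambda)=T^{1/3-o(1)}$, while $Bb=O(T^{7/24})$. So all blocks used in $Y$ lie within stays, at least $b$ steps after their start. Put
$$\nu(t)=\sum_jw_j(\mu_{t+jb}-\mu_{t-jb}).$$
A trip with $Y\ne0$ or $\nu(\tau)\ne0$ adjoins a stay that comes within $(B+1)b$ instants of the epoch. There are at most $\kappa L/r\le\kappa\Lambda^9$ such trips. Since $|Y|\le1$, the bound on $|\hat S_v|$ follows.

*The mean.* The number $b$ is a multiple of every period. So in a stay at $u$, the law of the pair averaged over any of these blocks is within $\kappa e^{-b/\kappa}$ of $c_u$. The destination of the next trip is independent of the stay. Summing over the possible arrival instants and using Lemma 1,
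$$\mathbb E\sum_{\text{trips }u\to u'}Y=\lambda G_{uu'}\big(S_{u'}-S_u+o(1)\big).$$
Thus $\mathbb E\hat S_v=Q(S,\psi^v)+o(1)=S_v-S_{v_0}+o(1)$.

*The common component.* The map $\mu\mapsto\nu$ has Fourier multiplier $2\mathrm iH^{-1}\sum_jj^{-1}\sin(jbz)$, whose modulus is at most $4/H$. We have $\sum_t\mu_t^2\le S_*\le L$ and $H\ge\Lambda/4$. Parseval's identity gives
$$\sum_t\nu(t)^2\le256L/\Lambda^2.$$
Number the trips in time order from a fixed instant before the support of $\nu$, and let $\chi_i=(\psi_{u'}-\psi_u)\nu(\tau)$ for trip $i$. By Lemma 1,
$$\mathbb E\sum_i\chi_i^2\le256\,\lambda L\,Q(\psi)/\Lambda^2.$$
The sum of $\nu$ over any interval is at most $2Bb$ in absolute value. Given the past up to the end of trip $i-1$, the next departure is spread uniformly over an interval of length at least $r$, independently of the next destination. So the conditional mean of $\chi_i$ is at most $(2Bb+2)/r$ in absolute value. The cross terms therefore total at most $\kappa\Lambda^{18}Bb/r=o(1)$, and
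$$\mathbb E\Big(\sum_i\chi_i\Big)^2\le256\,\lambda L\,Q(\psi)/\Lambda^2+o(1).\tag{9}$$

*The remainder.* For each trip,
$$|Y-\nu(\tau)|\le\sum_jw_j\big(|X_{\tau'+jb}-\mu_{\tau'+jb}|+|X_{\tau-jb}-\mu_{\tau-jb}|+|\mu_{\tau'+jb}-\mu_{\tau+jb}|\big).$$
Given that a block of rule $u$ starts in state $s$ at time $t$, the mean of $|X_t-\mu_t|$ is at most $\mu_t^{u,s}-\mu_t+\kappa/\sqrt b$. It is zero unless the block meets the epoch. By Lemma 1 and (6), the first two terms, summed over trips, have mean at most $\kappa\lambda(\Gamma/\theta+L/\sqrt b)$.

By (7), $\sum_t|\mu_{t+d}-\mu_t|\le\kappa dL/b$ for $d\ge0$. The law of $\tau'-\tau$ does not depend on $\tau$ and has mean at most $\kappa$. So the third term contributes at most $\kappa\lambda L/b$.

The sum of $|Y-\nu(\tau)|$ over trips never exceeds $\kappa\Lambda^9$. Hence
$$\mathbb E\Big(\sum_{\text{trips}}|Y-\nu(\tau)|\Big)^2\le\kappa\Lambda^9\lambda\big(\Gamma/\theta+L/\sqrt b\big).\tag{10}$$
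Adding (9) and (10) and multiplying by $2/\lambda^2$ gives (8). ∎

### C. Proof of Theorem 1: the upper bound

Fix a deterministic loss array. Joining a template does not change the template's law. By A3, some power of the transition matrix under uniform actions is strictly positive. So a join takes more than $t_0$ steps with probability at most $\kappa e^{-t_0/\kappa}$.

With probability $1-o(1/T)$, all joins succeed in time. We may therefore analyze the idealized strategy in which every recorded or probed loss is that of the template, and each joining instant costs one. This changes the expected total loss bound by $o(1)$.

*Loss in one epoch.* Condition on the past, and define $S_v$, $S_*$ and $\Gamma$ from the losses of this epoch. By Lemma 1 and (4), an ordinary epoch has expected loss at most $\langle p,S\rangle+\lambda L\bar\Psi+\kappa t_0$.

In a short-sighted epoch, a block that starts at $t$ has expected loss at most $b\mu_t+\kappa b^{3/4}+\kappa t_0\sqrt b$, by the Exp3 bound. Averaging over the offset gives at most $S_*+\kappa Lb^{-1/4}$ for the epoch.

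Both $t_0$ and $fLb^{-1/4}$ are $o(\lambda L)$. So the expected loss of the epoch is at most
$$\langle p,S\rangle-f\Gamma+(1+o(1))\lambda L\bar\Psi.\tag{11}$$

*Mirror descent.* Let $p(s)$ be the total weight of the vertices with anchor $s$. Let $\bar\Xi_s$ and $\operatorname{Var}_s\Xi$ be the mean and variance of $\Xi$ within this group under $p$. Put
$$\Omega=2\sum_vp_v\Xi_v^2+\varrho\sum_sp(s)\operatorname{Var}_s\Xi.$$
For large $T$ we have $\varrho\eta\|\Xi\|_\infty\le1/2$. We use $e^z\le1+z+z^2$ for $z\le1$ twice.

First, adding $\Xi$ to $\zeta$ increases $-\frac1{\varrho\eta}\ln\sum_{s_v=s}e^{-\varrho\eta\zeta_v}$ by at least $\iota_s=\bar\Xi_s-\varrho\eta\operatorname{Var}_s\Xi$. Here $\eta|\iota_s|\le1$ and $\iota_s^2\le2(\bar\Xi_s^2+\operatorname{Var}_s\Xi)$.

Second,
$$U(\zeta+\Xi)-U(\zeta)\ge\sum_sp(s)(\iota_s-\eta\iota_s^2)\ge\langle p,\Xi\rangle-\eta\Omega.$$
Also $U(\zeta)\le\min_v\zeta_v$ and $U(0)\ge-(1+\ln k)/\eta=-R_*$. So for every vertex $v$,
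$$\sum_{\text{epochs}}\big(\langle p,\Xi\rangle-\Xi_v\big)\le R_*+\eta\sum_{\text{epochs}}\Omega.\tag{12}$$

*Moments in an ordinary epoch.* The set $I$ is independent of the main template. Given $I$, apply Lemma 2 to the array with its losses on $I$ set to zero. This alters each of $S_v$ and $S_*$ by at most $|I|\le3t_0+1$. Also $|\mathbb EP_v-S_v|\le t_0$. Hence, for all $v$,
$$|\mathbb E\Xi_v-(S_v-S_{v_0})|\le\kappa t_0.\tag{13}$$

Write each variance in $\Omega$ as half the mean squared difference of two independent draws. Note that $p(V)=1-o(1)$. By (8), the terms that involve only vertices of $V$ have mean at most
$$(2+\tfrac14+o(1))\Upsilon+\kappa\Lambda^{15}\Gamma/\lambda.$$
Every other term has weight at most $\kappa\theta$. For $v\notin V$ we have $|\Xi_v|\le nL$, and $\theta L^2=o(\Upsilon)$. Since $\frac94\cdot512<11^3$, for large $T$
$$\mathbb E\Omega\le\frac{11^3L}{\lambda\Lambda^2}+\frac{\kappa\Lambda^{15}\Gamma}{\lambda}.\tag{14}$$

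*Conclusion.* Take expectations in (12), divide by $1-f$, and use (11), (13) and (14). There are $(1+o(1))T/L$ epochs. The expected regret against any vertex is at most
$$(1+o(1))\Big(R_*+\frac{11^3\eta T}{\lambda\Lambda^2}+\lambda\bar\Psi T\Big)+\Big(\frac{\kappa\eta\Lambda^{15}}{\lambda}-f\Big)\mathbb E\sum_{\text{epochs}}\Gamma.$$
Each of the three terms in the first bracket equals $R_*$. We have $\eta/\lambda=\bar\Psi\Lambda^2\lambda/11^3$, so the second bracket is at most $(\kappa\Lambda^{17}-\Lambda^{18})\lambda<0$. The regret is thus at most $(3+o(1))R_*$. Let $\bar\Psi$ decrease to $\Psi$. ∎

### D. Proof of Theorem 1: the lower bound

This part uses only that the chain is communicating. If $\Psi=0$, zero losses give the claim. Otherwise fix $a$ and $V$ in (3) whose infimum $\Psi_0$ is positive. Consider any strategy whose worst-case regret is at most $R$.

*The losses.* Let $J=\lfloor\log_2T\rfloor+1$, and let $t^-$ be $t$ with its lowest binary one erased. As in [7], put $W_0=0$ and let the increments $W_t-W_{t^-}$ be independent and Gaussian. We give them mean zero and variance $1/(100J)$. Then $\operatorname{Var}W_t\le1/100$, so
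$$\mathbb P\{|W_t|>1/4\}\le1/64.$$

Let $F$ be the union of the supports of the $c_v$, $v\in V$. For $e\in F$, fix $v(e)\in V$ whose support contains $e$. Fix also $v_0\in V$. Call $\phi\in\mathbb R^V$ *consistent* if $\phi_{v_0}=0$, $\max\phi-\min\phi=1$, and $\phi_u=\phi_v$ whenever $Z_u$ meets $Z_v$.

For consistent $\phi$, $0<\epsilon\le1/4$ and $\vartheta\in\{0,\pm1\}$, define
$$\xi_t(e)=\frac{a(e)}2+\frac12\begin{cases}\big[\tfrac12+W_t+\vartheta\epsilon\phi_{v(e)}\big],&e\in F,\\ 1,&e\notin F,\end{cases}$$
where $[\cdot]$ is the projection onto $[0,1]$. The law $\mathbb P_0$, for $\vartheta=0$, does not depend on $\phi$ or $\epsilon$. Comparing with $c_{v_0}$ gives
$$\mathbb E_0\sum_t\big(a(e_t)-A(a)\big)\le2R.\tag{15}$$

*From the strategy to a plan.* Close the trajectory by a fastest passage from $s_{v_0}$ to $z_1$ before it, and a fastest return to $s_{v_0}$ after it. By (15), the expected counts of this closed walk have cost at most $2R+\kappa$.

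Regard its two endpoints as instants $0$ and $T+1$, and give them the label $v_0$. Give each $t\in[1,T]$ with $e_t\in F$ the label $v(e_t)$. For $0\le j<J$, select the two endpoints and every labelled instant $t$ such that $[t',t)$ contains a multiple of $2^j$, where $t'$ is the preceding labelled instant. For $j=0$ all labelled instants are selected.

Whether $t$ is selected is known before the transition at $t$. So the selected instants cut the walk at stopping times. At a selected instant with state $s$ and label $v$, append $\gamma_v(s,s_v)$ to the preceding segment and prepend $\gamma_v(s_v,s)$ to the next one. This adds no cost.

Grouping the segments by their first label, and taking expectations under $\mathbb P_0$, gives a plan of cost at most $2R+\kappa$. It is balanced because the labels begin and end with $v_0$. Its form $Q_j(\phi)$ is the expected sum of squared increments of $\phi$ along the selected labels.

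Let $\alpha_t$ be the value of $\phi$ at the last labelled instant not after $t$, and $\beta_t$ its value at the first labelled instant after $t$. The intervals $(t^-,t]$ of length $2^j$ are disjoint. If one contains no labelled instant, then $\alpha_t=\alpha_{t^-}$. Otherwise
$$(\alpha_t-\alpha_{t^-})^2\le3(\beta_t-\beta_{t^-})^2+3(\beta_t-\alpha_t)^2+3(\beta_{t^-}-\alpha_{t^-})^2.$$
The first difference is an increment of selection $j$, and the other two are increments of selection $0$. In each of the three positions, different intervals use different increments. Therefore
$$\mathbb E_0\sum_t(\alpha_t-\alpha_{t^-})^2\le Q(\phi):=3\sum_{j<J}\big(Q_j(\phi)+2Q_0(\phi)\big),$$
and $Q$ is the form of a plan of cost at most $9J(2R+\kappa)$.

Add $M$ times every free plan on $V$, which does not change the cost. Let $q_M$ be the minimum of the resulting form over $\phi$ with $\phi_{v_0}=0$ and $\max\phi-\min\phi=1$. If $q_M>0$, dividing the plan by $q_M$ makes it admissible. Hence $q_M\le9J(2R+\kappa)/\Psi_0$. As $M\to\infty$, a limit point $\phi$ of the minimizers is consistent and satisfies
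$$\mathbb E_0\sum_t(\alpha_t-\alpha_{t^-})^2\le9J(2R+\kappa)/\Psi_0.\tag{16}$$
Fix this $\phi$.

*Information.* The observed loss at time $t$ is a function of $e_t$ and $O_t=W_t+\vartheta\epsilon\alpha_t$, and this function does not depend on $\vartheta$. We have $O_0=0$. Given $e_1,\dots,e_t$ and $O_1,\dots,O_{t-1}$, the variable $O_t$ is Gaussian with mean $O_{t^-}+\vartheta\epsilon(\alpha_t-\alpha_{t^-})$ and variance $1/(100J)$. The chain rule and (16) give, for the laws of $(e_t,O_t)_{t\le T}$,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_{\pm1})\le450J^2\epsilon^2(2R+\kappa)/\Psi_0.$$

Put $R_0=(\Psi_0T^2/J^2)^{1/3}$ and $\epsilon=R_0/(17T)$. Suppose that $R\le R_0/102$. Then the divergence is at most $900/(289\cdot102)+o(1)<1/32$. By Pinsker's inequality, $\mathbb P_1$ and $\mathbb P_{-1}$ are at total variation distance at most $1/4$.

*Regret.* For $\vartheta=\pm1$, compare with a vertex of $V$ that minimizes $\vartheta\phi$. The $a$-part of the regret is at least $-\kappa$, because closing the trajectory gives counts of nonnegative cost.

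By consistency, the remaining part of the regret is nonnegative at every instant. When $|W_t|\le1/4$, it is at least $\frac\epsilon2(\vartheta\alpha_t-\min\vartheta\phi)$. With $\bar\alpha=\frac1T\sum_t\alpha_t$, this yields
$$R+\kappa\ge\frac{\epsilon T}2\Big(\vartheta\,\mathbb E_\vartheta\bar\alpha-\min\vartheta\phi-\frac1{64}\Big).$$
Average over $\vartheta=\pm1$. Since $\bar\alpha$ lies in an interval of length one,
$$R+\kappa\ge\frac{\epsilon T}4\Big(1-\frac14-\frac1{32}\Big)\ge\frac{\epsilon T}6=\frac{R_0}{102}.$$
So in every case $R\ge R_0/102-\kappa$. Finally, $J\sim\ln T/\ln2$ and $(\ln2)^{2/3}/102>1/140$. Let $\Psi_0$ increase to $\Psi$. ∎

### E. Proofs of the corollaries

*Corollary 1.* For each $v$, some deterministic stationary rule reaches $Z_v$ in bounded mean time and then follows rule $v$. For the losses of Part D and $v\in V$, its expected total loss is within $\kappa$ of that of $c_v$. So Part D and Proposition 1 give the lower bound.

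For the upper bound, group the steps in runs of length $K!$ and define a new chain.

- Its states are the feasible state–action paths of that length, with their endpoints, that start in the cyclic subclass of $z_1$.
- Its actions are sequences of $K!$ deterministic rules, applied from the end of the current path.
- The loss of a state is the original loss along that path during the preceding run. It is observed and is at most $K!$.

Under uniform actions, the endpoints move by the $K!$-th power of the original transition matrix, which is primitive on the subclass. So the new chain satisfies A3.

Every period of an original deterministic rule divides $K!$. Under that rule, the law of the new pair therefore converges geometrically to a stationary regime of the new chain. The policy regret thus exceeds the regret in the new chain by at most $\kappa$, and Theorem 1 applies. ∎

*Corollary 2.* Let the states and the actions both be the arms, and let action $j$ lead to state $j$. Its loss is the loss of arm $j$, plus one if the state changes. Then $\sigma=2$, $D=1$ and $m=k=K$, so $\Psi\le2K$. Theorem 1 gives the upper bound, since $66\cdot2^{1/3}<84$.

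For the lower bound, give arm $j$ the loss $[\frac12+W_t+\vartheta\epsilon\phi_j]$. Under $\mathbb P_0$ the expected number of switches is at most $R$. Hence some arm is entered or left at most $2R/K+1$ times in expectation. Let $\phi$ be the indicator of this arm, let $\alpha_t$ be its value at the arm played, and put $\alpha_0=0$. Then
$$\sum_t(\alpha_t-\alpha_{t^-})^2\le J\sum_t|\alpha_t-\alpha_{t-1}|.$$
So (16) holds with $\Psi_0=K$, and the last two steps of Part D apply unchanged. ∎
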